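# A Note on the Complexity of Local Minimizers in Smoothed $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Every basic feasible solution of the $L_p$ $(0<p<1)$ minimization problem is a local minimizer, so linear programming finds one. We ask whether this easiness survives the usual smoothing of $x_j^p$ to $(x_j+\epsilon)^p$. For all fixed rational $0<p<1$ and $\epsilon>0$, we prove that computing a local minimizer of the smoothed problem is PLS-complete, even for transportation constraints with rational supplies on planar graphs of bounded cutwidth. Computing a KKT point to an accuracy given in binary is CLS-hard on planar graphs. For fixed rational $p$ and integer data, we also find a local minimizer in time polynomial in the input size, in $\epsilon$, and in the largest subdeterminant of the constraint matrix. Unless PLS = FP, neither of the last two quantities can be replaced by its logarithm.

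**Keywords** nonconvex programming · local search · smoothing · concave-cost network flow

**MSC Classification Code:** 90C26, 90C35, 68Q17

## 1 Introduction

The subject of this note is the pair of problems

$$\begin{array}{ll}\text{Minimize} & P_\epsilon(x):=\sum_{j=1}^n (x_j+\epsilon)^p\\ \text{Subject to} & Ax=b,\ x\ge 0,\end{array}\tag{1}$$

and

$$\begin{array}{ll}\text{Minimize} & \sum_{j=1}^n (|x_j|+\epsilon)^p\\ \text{Subject to} & Ax=b,\end{array}\tag{2}$$

with $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $0<p<1$.

For $\epsilon=0$ these are the $L_p$ models of sparse reconstruction. A positive $\epsilon$ removes the infinite slope at zero, and it is a standard ingredient of reweighted $L_1$ methods [3].

Ge, Jiang and Ye [11] showed that global minimization is strongly NP-hard, both for $\epsilon=0$ and for fixed $\epsilon>0$. This hardness was later extended to regularized models and other penalties [4,5]. They also showed that for $\epsilon=0$ the local minimizers are exactly the basic feasible solutions, so that one can be computed in polynomial time. That proof relies on the infinite slope. This raises a question: *is a local minimizer still easy to find after smoothing?*

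The known hardness results for local solutions concern much richer objectives. For indefinite quadratic programs, finding a local minimizer is NP-hard [1] and finding a KKT point is CLS-complete [9], even with two negative eigenvalues [6]. PLS-completeness is known for unconstrained stationary points [13] and for constrained second order stationary points [16] of general smooth functions. The objective of (1), in contrast, is concave and separable, and it contains no input data. For separable concave objectives, Moré and Vavasis [17] find a local minimizer in polynomial time under a knapsack constraint. Local search for concave-cost flows was studied in [10,12], but we know of no PLS- or CLS-hardness result for it in the literature.

We show that the answer is negative unless PLS = FP. Local minimization of (1) and (2) is PLS-complete even when $A$ is the incidence matrix of a planar bipartite graph of bounded cutwidth. Such a matrix is totally unimodular, and such a graph has bounded degree and bounded pathwidth. The hardness proof for (1) applies to every smooth penalty with negative curvature at zero.

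Two positive results show that the remaining features of the hard instances are needed. The problem is easy on complete bipartite graphs. For fixed $p$ and $\epsilon$, it is also easy whenever $A$ is totally unimodular and $b$ is integral, however large $b$ is.

### 1.1 Notation and Preliminaries

Throughout, $p\in(0,1)$ is a fixed rational, $\epsilon>0$ is rational, and all instances are feasible. We write $\phi(t)=(t+\epsilon)^p$ and $a_+=\max\{a,0\}$.

The *gap* of a differentiable function $F$ at a point $x$ of a polytope is
$$\max_{x'}\ \nabla F(x)^T(x-x'),$$
where $x'$ ranges over the polytope. A *$\delta$-KKT point* is a point with gap at most $\delta$, and a *KKT point* has gap zero. For (1), linear programming duality identifies the gap with the least complementarity gap.

By strict concavity, every local minimizer of (1) is a vertex and a KKT point. For a vertex $x$, let $Z=\{j:x_j=0\}$ and
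$$\mathcal D(x)=\Big\{d:\ Ad=0,\ d_Z\ge0,\ \sum_{j\in Z}d_j=1\Big\}.$$
This set is bounded, because the columns of $A$ outside $Z$ are independent. Every other feasible point has the form $x+td$ with $t>0$ and $d\in\mathcal D(x)$. Hence $x$ is a strict local minimizer if
$$\nabla P_\epsilon(x)^Td>0\quad\text{for all } d\in\mathcal D(x).\tag{3}$$

A *transportation instance* has one variable for each edge of a bipartite graph and one constraint $\sum_{e\ni v}x_e=b_v$ for each node. A graph has *cutwidth* at most $w$ if its nodes can be ordered so that at most $w$ edges leave each initial segment.

PLS is the class of polynomial local search problems [14], and CLS equals PPAD ∩ PLS [8]. We use the standard PLS-complete problem LOCALOPT (see [8]): given Boolean circuits $S,V:\{0,\dots,D\}\to\{0,\dots,D\}$ with $D=2^k-1$, find $\nu$ such that $V(S(\nu))\ge V(\nu)$. We also use the theorem of [9] that computing an exact KKT point of a rational quadratic function on $[0,1]^N$ is CLS-complete.

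Standard size bounds for rational linear algebra and linear programming [19] are used freely. In a reduction, $C$ denotes a bound of the form $2^{\mathrm{poly}}$ in the size of the source instance. It may change from line to line, but it never depends on the parameters $\omega,\eta,K$ chosen below.

Section 2 proves the hardness results. Section 3 treats complete bipartite graphs. Section 4 analyzes a pivoting algorithm, which also gives membership in PLS.

## 2 Hardness

**Theorem 1** *There is an absolute constant $w_0$ such that, for all fixed rational $0<p<1$ and $\epsilon>0$, computing a local minimizer of (1) or (2) is PLS-complete, even for transportation instances with rational $b$ on planar graphs of cutwidth at most $w_0$. On these instances it is PLS-hard just to compute a basic feasible solution of (1) that is a KKT point.*

The last statement covers the basic fixed points of reweighted $L_1$ minimization for (1). By concavity, it also covers vertices with no better adjacent vertex. If the point need not be basic, we have the following.

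**Theorem 2** *For all fixed rational $0<p<1$ and $\epsilon>0$, computing a $\delta$-KKT point of (1), with $\delta$ given in binary, is CLS-hard for transportation instances with rational $b$ on planar graphs.*

The idea of the proofs is as follows. When $b$ is small, every edge cost is nearly the same concave quadratic. A small network of such edges can imitate an arc with a convex quadratic cost, up to an exponentially small error. Convex and concave arcs together can imitate any box-constrained quadratic program. Finally, we add one small supply with three possible routes. At a vertex it must use a single route, and this one discrete choice yields PLS-hardness.

### 2.1 Quadratic Programs with a Switch

A *switch problem* consists of a box $B=\prod_{i=1}^N[\alpha_i,\beta_i]$, a quadratic function $q$, and linear forms $\ell_0,\ell_1,\ell_2$, all rational. A pair $(z,s)\in B\times\{0,1,2\}$ is *$\delta$-stable* if
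$$\nabla(q+\ell_s)(z)^T(z'-z)\ge-\delta\quad\text{for all } z'\in B,\tag{4}$$
$$\ell_s(z)\le \ell_r(z)+\delta\quad\text{for } r=0,1,2.\tag{5}$$
The problem has *width* at most $w$ if each $\ell_s$ contains at most $w$ variables and, for every $i$, at most $w$ monomials $z_jz_k$ of $q$ satisfy $j\le i\le k$.

The first lemma is a standard rounding argument; compare [9].

**Lemma 1** *For every switch problem one can compute $\delta>0$ of polynomial bit length such that any $\delta$-stable pair yields a $0$-stable pair in polynomial time.*

*Proof* Let $g_i=\partial_i(q+\ell_s)(z)$, and suppose $\delta\le1$. By (4), $g_i(z_i-\alpha_i)\le\delta$ and $-g_i(\beta_i-z_i)\le\delta$. In each product one factor is at most $\sqrt\delta$. Record these linear inequalities in $z$, together with $\ell_s-\ell_r\le\sqrt\delta$ for each $r$.

Replace $\sqrt\delta$ by a variable $t\ge0$ and minimize $t$ over $z\in B$. The optimal value is at most $\sqrt\delta$, and its bit length has a polynomial bound independent of $\delta$. For small enough $\delta$ it is therefore zero, and an optimal $z$ gives a $0$-stable pair. ∎

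The next proof stores bits in a real number as in [20], alternates between two copies of a circuit as in [18], and uses a one-sided form of the gate penalty of [9].

**Lemma 2** *Computing a $0$-stable pair is PLS-hard for switch problems whose width is bounded by an absolute constant.*

*Proof* Let $(S,V)$ be an instance of LOCALOPT.

*Step 1: a narrow computation.* A *gate* applies an affine form $a$ to the input and the outputs of earlier gates. It has two outputs, $u=a_+$ and $v=(-a)_+$. Since $a=u-v$, a gate can copy a number forward. So any computation with $O(1)$ real registers, using affine operations and $(\cdot)_+$, becomes a sequence of gates in which each gate reads only its $O(1)$ predecessors.

Suppose $t$ is within $1/4$ of an integer in $[0,2^h-1]$. The steps
$$\chi_j=\min\{1,\ (2(t-2^j)+3/2)_+\},\qquad t\leftarrow t-2^j\chi_j\qquad(j=h-1,\dots,0)$$
produce the bits $\chi_j$ of that integer exactly. A Boolean circuit can thus be evaluated with $O(1)$ registers in polynomially many steps. We keep the input in one register, extract the operands $\chi,\chi'$ of each NAND operation from a copy of it, and store the result $1-(\chi+\chi'-1)_+$ as a new leading bit.

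After assembling and truncating the outputs, we obtain functions $\tilde S,\tilde V:[0,D]\to[0,D]$ such that
$$\tilde S(t)=S(\nu),\qquad \tilde V(t)=V(\nu)\qquad\text{whenever } \nu\in\mathbb Z,\ |t-\nu|\le1/4.$$
The steps $t\leftarrow|t-2^j|$ for $j=k-1,\dots,0$, followed by $t\leftarrow\frac12-|t-\frac12|$, compute $\operatorname{dist}(t,\mathbb Z)$. So we can also compute
$$W(t)=\tilde V(t)+H\operatorname{dist}(t,\mathbb Z)-D-1,\qquad H=4(D+2).$$

*Step 2: the switch problem.* Take two copies of this gate sequence, with inputs $\xi_1,\xi_2\in[0,D]$. In copy $i$, let $\sigma_i$ and $w_i$ be the differences $u-v$ of the final gates that hold $\tilde S(\xi_i)$ and $W(\xi_i)$. Add a gate $c_1$ with form $\xi_2-\sigma_1$ and a gate $c_2$ with form $\xi_1-\sigma_2$.

Now regard the outputs $u_g,v_g$ of each gate $g$ as variables in $[0,U_g]$. Here $U_g\le C$ exceeds the maximum of $|a_g|$ on the box of the earlier variables. With $\lambda=1/(4D)$ and a large weight $\omega$, put
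$$q=\frac\omega2\sum_g\big[(u_g-v_g-a_g)^2+2u_gv_g\big],$$
$$\ell_0=\lambda\xi_1,\qquad \ell_i=w_i+\lambda(u_{c_i}+v_{c_i})\quad(i=1,2).$$
Order the variables as $\xi_1$, copy 1, $\xi_2$, copy 2, $c_1$, $c_2$. Apart from $O(1)$ monomials due to $c_1$ and $c_2$, every monomial of $q$ joins variables at bounded distance. The width is therefore bounded.

*Step 3: accuracy of the gates.* Let $(z,s)$ be $0$-stable. Put $\mu_g=\omega(u_g-v_g-a_g)$, and for each variable $y$ put
$$\pi(y)=\frac{\partial \ell_s}{\partial y}-\sum_h\mu_h\frac{\partial a_h}{\partial y}.$$
The derivatives of $q+\ell_s$ with respect to $\xi_i$, $u_g$ and $v_g$ are, respectively,
$$\pi(\xi_i),\qquad \omega(u_g-a_g)+\pi(u_g),\qquad \omega(v_g+a_g)+\pi(v_g).$$
Let $\Pi_g$ be the projection onto $[0,U_g]$. Condition (4) gives
$$u_g=\Pi_g\big(a_g-\pi(u_g)/\omega\big),\qquad v_g=\Pi_g\big(-a_g-\pi(v_g)/\omega\big).\tag{6}$$
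Since $\Pi_g$ is nonexpansive and $\Pi_g(a_g)-\Pi_g(-a_g)=a_g$, it follows that
$$|\mu_g|\le|\pi(u_g)|+|\pi(v_g)|.\tag{7}$$

The right side of (7) involves $\mu_h$ only for later gates $h$. Backward induction thus gives $|\pi(y)|\le C$ for all $y$. Forward induction with (6) then shows that each gate variable is within $C/\omega$ of its exact value for the inputs $\xi_1,\xi_2$. Let $\rho=1/(4(H+2))$. We can choose $\omega$, of polynomial bit length, so that for $i=1,2$
$$|\sigma_i-\tilde S(\xi_i)|\le\rho,\qquad W(\xi_i)-\rho\le \ell_i\le W(\xi_i)+\tfrac14+\rho.\tag{8}$$

*Step 4: decoding.* If $s=0$, backward induction with (7) gives $\mu_g=0$ for every gate. Then $\pi(\xi_1)=\lambda>0$, so $\xi_1=0$. As $W(0)\le-1$, (8) gives $\ell_1<0=\ell_0$, contrary to (5).

Suppose $s=1$. From $\ell_1\le\ell_0\le1/4$ and (8) we get $W(\xi_1)\le1$. Hence $\xi_1$ is within $1/4$ of an integer $\nu$.

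The variables of copy 2 and of $c_2$ do not occur in $\ell_1$, and no other gates read them. By (7), $\mu_g=0$ on all these gates, so $\pi(\xi_2)=-\mu_{c_1}$. Moreover $\pi(u_{c_1})=\pi(v_{c_1})=\lambda>0$, so (6) shows that $-\mu_{c_1}$ has the sign of $\xi_2-\sigma_1$. By (4), $\xi_2$ is the projection of $\sigma_1$ onto $[0,D]$. Thus $|\xi_2-S(\nu)|\le\rho$.

Now $\ell_1\le\ell_2$ and (8) give
$$V(\nu)\le V(S(\nu))+\tfrac14+(H+2)\rho=V(S(\nu))+\tfrac12 .$$
By integrality, $\nu$ solves LOCALOPT. The case $s=2$ is symmetric, since we used only the bound $\ell_0\le1/4$. ∎

### 2.2 Convex Arcs from Concave Arcs

A *unit network* is a flow network in which every arc has rational lower and upper bounds, of either sign, and a cost $c_ex_e-x_e^2/2$. We write $F$ for the total cost. If two terminals are specified, a *state* is a flow that respects the bounds and is conserved at all other nodes. Its *value* is the net outflow of the first terminal.

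**Lemma 3** *Let $R\ge-1$ and $c$ be rational, let $I$ be a closed rational interval, let $K\ge1$ be an integer, and put $M=R+2K+2$. In time polynomial in $K$ and the size of the data, one can construct a two-terminal unit network whose set of values is $I$, with the following property. For every state $x$ of value $f$ and every $f'\in I$, there is a state $x'$ of value $f'$ such that*
$$\nabla F(x)^T(x'-x)\le (Rf+c)(f'-f)+M(f'-f)^2+2M|I|^24^{-K}.\tag{9}$$
*The network is planar with both terminals on the outer face, and its cutwidth is bounded by an absolute constant.*

The network is a nest of bridges, as in Zadeh's example [22]. Repeated folding is also how [2,21] approximate circles and parabolas. Here the folding must work although every arc that performs it has a concave cost.

*Proof* Keep $M$ and the last term $E=2M|I|^24^{-K}$ of (9) fixed. Say that a network *realizes* $(R',c',I')$ if it has the stated property with these in place of $R,c,I$, and with the same $M$ and $E$.

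We may change $c'$ freely, by adding a multiple of the value to the cost. We may also translate $I'$. To do so, push a constant flow along an undirected path between the terminals, and shift the bounds and linear coefficients on the path so that the gradient is unchanged. Thus only $R'$ and the length of $I'$ matter.

A single arc with cost $-x^2/2$ realizes $(M+2K,0,[0,|I|2^{-K}])$, because $M+2K+1\le2M$.

Suppose a network realizes $(R'+2,0,[0,r])$, where $M\le R'\le2M-1$. Call its terminals $s',t'$. Add new terminals $s,t$ and four arcs
$$(s,s'),\qquad (t',t),\qquad (t',s),\qquad (t,s'),$$
with flows $x_1,x_2,x_3,x_4\in[0,r]$ and costs $-x_i^2/2$. If $g$ is the value of the inner network, conservation gives
$$g=x_1+x_4=x_2+x_3,\qquad g+f=x_1+x_2,\qquad g-f=x_3+x_4 .$$
In particular, $|f|\le g\le r$ and $\sum_i x_i^2\le2g^2$.

Given $f'\in[0,r]$, take $x_1'=x_2'=f'$ and $x_3'=x_4'=0$. In the inner network take the state of value $f'$ provided by the hypothesis. Then
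$$\begin{aligned}\nabla F(x)^T(x'-x)&\le 2g^2-(g+f)f'+(R'+2)g(f'-g)+M(f'-g)^2+E\\ &=R'f(f'-f)+M(f'-f)^2+E\\&\qquad+(g-f)\big[(M-R')(g+f)+(R'+1-2M)f'\big].\end{aligned}$$
The last product is nonpositive. The case $f'\in[-r,0]$ follows by exchanging $s$ and $t$. So the new network realizes $(R',0,[-r,r])$.

Since $M\ge2K+1$, this step applies for $R'=M+2K-2,\dots,M+2,M$. After these $K$ steps we can realize $(M,c,I)$. Finally, put $2K+2$ arcs with bounds $I$ and cost $-x^2/2$ in series with the network. This lowers the first parameter from $M$ to $R$.

Each step preserves planarity with the terminals on the outer face. Listing the nodes level by level bounds the cutwidth. ∎

### 2.3 The Planar Network

**Lemma 4** *Given a switch problem and a rational $\delta>0$, one can construct in polynomial time a feasible planar unit network with node supplies, and a number $\gamma>0$, such that every vertex of its flow polytope with gap at most $\gamma$ yields a $\delta$-stable pair. The cutwidth is bounded in terms of the width of the switch problem. If $\ell_0=\ell_1=\ell_2=0$, the flow need not be a vertex.*

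*Proof* We first build an auxiliary network whose arcs may have quadratic costs of either sign. Call a quadratic function *separable* if it is a sum of functions of single arc flows.

*Step 1: computing linear forms.* List the following forms: each $z_i$; the form $z_i+z_j$ for each monomial $z_iz_j$ of $q$ with $i\ne j$; and
$$L_1=\ell_0-2\ell_1+\ell_2,\qquad L_2=\ell_1-\ell_2 .$$
Create a path of *ground nodes*, one for each variable, and a *sum node* for each form.

For each $z_i$, create a directed cycle through its ground node. The cycle has one further node for each form $L$ that contains $z_i$, and a *branch arc* leads from that node to the sum node of $L$.

Each sum node has one outgoing arc. For the first two kinds of forms, it leads to the ground node of the first variable of the form. For $L_1$ and $L_2$, it leads to new nodes $n_1$ and $n_2$. Add a node $n_0$, the arcs $e_2=(n_2,n_1)$ and $e_1=(n_1,n_0)$, and an arc from $n_0$ to the last ground node.

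Let $\Gamma$ exceed the sum of the absolute values of all coefficients in the forms. Define a circulation $\bar f(z)$, linear in $z$, as follows. The first arc of cycle $i$ carries $\Gamma z_i$. Its branch arc to $L$ carries $\kappa z_i$, where $\kappa$ is the coefficient of $z_i$ in $L$. Conservation determines all other flows. In particular, the arc leaving the sum node of $L$ carries $L(z)$, and
$$\bar f_{e_1}(z)=\ell_0(z)-\ell_1(z),\qquad \bar f_{e_2}(z)=\ell_1(z)-\ell_2(z).$$

At a branching node, the incoming arc carries $\alpha z_i$ for some $\alpha>0$. We attach to this node the penalty $(\alpha f_{\rm branch}-\kappa f_{\rm in})^2$. The third arc at the node carries $f_{\rm in}-f_{\rm branch}$. So on circulations the penalty equals a linear combination of the squares of the three flows.

*Step 2: removing crossings.* Order the nodes variable by variable, placing each sum node with its first variable. Place the sum nodes of $L_1,L_2$ and then $n_2,n_1,n_0$ at the end. The cutwidth of this order is bounded in terms of the width.

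Subdivide parallel arcs, put the nodes in this order on a parabola in general position, and draw the arcs as segments. The arcs $e_1,e_2$ join consecutive nodes, so they are not crossed.

Replace each crossing by a small directed 4-cycle with flows $g_1,\dots,g_4$. The four adjoining pieces of arcs then bring in the flows $g_i-g_{i-1}$, with indices modulo 4. Attach the penalty
$$2(g_1-g_2+g_3-g_4)^2+(2g_1+2g_2-g_3-g_4)^2 .$$
It contains neither $g_1g_3$ nor $g_2g_4$, so it is a linear combination of the squares $g_i^2$ and $(g_i-g_{i-1})^2$. Its first term vanishes exactly when both flows pass straight through the crossing. The vanishing of the second term then determines the flow around the 4-cycle. Thus $\bar f(z)$ extends uniquely with zero penalty.

The new network is planar. Ordering its nodes by abscissa shows that its cutwidth is still bounded in terms of the width (compare [7]). From now on, an arc at an old node means the piece incident with that node.

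Let $Q$ be the sum of all penalties, written in separable form and scaled so that its coefficients have absolute value at most $1/4$. On the space of circulations, $Q$ is positive semidefinite with kernel $\{\bar f(z):z\in\mathbb R^N\}$. For a circulation $f$, define $z$ by letting $\Gamma z_i$ be the flow on the first arc of cycle $i$. Since $Q$ is rational and positive definite on the circulations with $z=0$, we have
$$\|f-\bar f(z)\|^2\le C\,Q(f).\tag{10}$$

Using the arcs that leave the sum nodes, choose a separable quadratic $\hat q$ such that $\hat q(\bar f(z))=q(z)+\ell_0(z)$ up to a constant. Put $h_0=0$, $h_1=-f_{e_1}$ and $h_2=-f_{e_1}-f_{e_2}$. Then
$$h_s(\bar f(z))=\ell_s(z)-\ell_0(z).\tag{11}$$

*Step 3: the unit network.* Let $e_1'$ be the arc leaving $n_0$, and let $e_2'$ be the arc entering $n_2$. For a small $\eta\in(0,1)$, give the auxiliary network the cost
$$Q(f)+\eta\hat q(f)+\frac12\sum_{i=1}^2\big(f_{e_i'}^2-f_{e_i}^2\big)=\sum_e\Big(\frac{R_e}2f_e^2+c_ef_e\Big).$$
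The sum over $i$ vanishes on circulations. For $\eta\le1/C$, all $R_e$ lie in $[-1,C]$.

Let $U\le C$ bound $\|\bar f(z)\|_\infty$ on $B$. Give the first arc of cycle $i$ the bounds $[\Gamma\alpha_i,\Gamma\beta_i]$, give $e_1$ and $e_2$ the bounds $[-U-2,U+2]$, and give every other arc the bounds $[-U,U]$.

The arcs $e_1,e_2$ already have cost $-f_e^2/2$, and we keep them. We replace every other arc by the network of Lemma 3, with a common $K$.

Finally, add a node $o$ with supply $\eta$, and give $n_0$ the demand $\eta$. For $r=0,1,2$, add an arc $(o,n_r)$ with flow $y_r\in[0,\eta]$ and cost $-y_r^2/2$.

Before this addition, $n_1$ has degree three in the auxiliary network, so $e_1$ and $e_2$ lie on a common face. Placing $o$ in that face preserves planarity. To bound the cutwidth, list $o$ last and list the inner nodes of each replacement consecutively after its earlier terminal. Every cut then splits at most one of these lists.

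*Step 4: decoding.* Put $\gamma=4^{-K}$, and let $x$ be a vertex with gap at most $\gamma$. The values of the replacement networks, together with
$$f_{e_2}=x_{e_2}-y_2,\qquad f_{e_1}=x_{e_1}-y_1-y_2,$$
form a circulation $f$ of the auxiliary network. It satisfies $\|f\|_\infty\le U$, and the associated $z$ lies in $B$.

The bounds of $e_1$ and $e_2$ are never tight. If two of the $y_r$ were positive, flow could be shifted between their routes in both directions. Since $x$ is a vertex, there is an $s$ with $y_s=\eta$ and $y_r=0$ for $r\ne s$.

The total cost of $e_1$, $e_2$ and the three arcs at $o$ is
$$-\tfrac12(f_{e_1}^2+f_{e_2}^2)+\sum_ry_rh_r(f)-\tfrac12\big[y_2^2+(y_1+y_2)^2+\|y\|^2\big].$$
For fixed $f$, its derivative in $y_r$ lies in $[h_r(f)-3\eta,\ h_r(f)]$. Test the gap by moving the supply from route $s$ to route $r$. This gives
$$h_s(f)\le h_r(f)+3\eta+\gamma/\eta.\tag{12}$$

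Next fix $z'\in B$ and put $d=\bar f(z')-f$. Keep $y$ unchanged, move $f$ to $f+2^{-K}d$, and choose the states of the replacement networks by Lemma 3. Summing (9) over them and adding the terms of $e_1,e_2$ gives
$$-\gamma\le2^{-K}\,\nabla\big(Q+\eta\hat q+\eta h_s\big)(f)^Td+CK4^{-K}.$$
Since $\bar f(z')$ lies in the kernel of $Q$ on circulations, $\nabla Q(f)^Td=-2Q(f)$. Choose $K$ so that $(CK+1)2^{-K}\le\eta^2$. Then
$$2Q(f)\le\eta\,\nabla(\hat q+h_s)(f)^Td+\eta^2.\tag{13}$$

The right side of (13) is at most $C\eta$, so (10) gives $\|f-\bar f(z)\|\le C\sqrt\eta$. The left side is nonnegative, so $\nabla(\hat q+h_s)(f)^Td\ge-\eta$. Replace $f$ by $\bar f(z)$ in this inequality and in (12), and use (11). We obtain (4) and (5) with error $C\sqrt\eta$. It suffices to take $\eta\le(\delta/C)^2$, and $K$ is then polynomially bounded.

If all the $\ell_s$ vanish, omit $o$ and the demand at $n_0$. The argument applies with $y=0$ and $s=0$, and it does not require $x$ to be a vertex. ∎

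### 2.4 The Hardness of Smoothed Transportation Problems

*Proof of Theorems 1 and 2* Consider a unit network and a number $\gamma>0$. For an arc with flow $t\in[\alpha,\beta]$ and cost $ct-t^2/2$, choose $\alpha'\le\alpha$ and $\beta'\ge\beta$ with $\alpha+\beta+\alpha'+\beta'=4c$. Replace the arc by a path of four edges. From tail to head, they carry
$$t-\alpha,\qquad \beta-t,\qquad t-\alpha',\qquad \beta'-t .$$

These amounts are nonnegative exactly when $t\in[\alpha,\beta]$. At each new node they have a constant sum. At each old node their sum is the net outflow plus a constant. The flow polytope is therefore affinely isomorphic to a transportation polytope $\{X\ge0:AX=b^0\}$. The subdivided graph is bipartite, and subdivision preserves planarity and bounded cutwidth. By the choice of $\alpha'$ and $\beta'$, the cost $F$ equals $-\frac18\|X\|^2$ up to a constant.

Take $b=\theta b^0$ for a small rational $\theta>0$, and write $x=\theta X$. Let $\bar X=1+\|b^0\|_1$. For feasible $X$ we have $0\le X_e\le\bar X$, and
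$$\phi'(\theta X_e)=\phi'(0)+\phi''(0)\theta X_e+O(\theta^2\bar X^2),$$
where the constant depends only on $p$ and $\epsilon$. The sum $\sum_eX_e$ is constant on the polytope. Hence, for feasible $x$ and $x'$,
$$\nabla P_\epsilon(x)^T(x'-x)=4|\phi''(0)|\,\theta^2\,\nabla F(X)^T(X'-X)+O(n\theta^3\bar X^3).$$
For a suitable $\theta$ of polynomial bit length, every $\theta^3$-KKT point of (1) thus gives a flow with gap at most $\gamma$. Basic feasible solutions give vertices.

Lemmas 1, 2 and 4 now show that computing a basic KKT point of (1) is PLS-hard on the stated instances. The same follows for local minimizers. For Theorem 2, regard the quadratic program of [9] as a switch problem with $\ell_0=\ell_1=\ell_2=0$, and use Lemma 1 and the last statement of Lemma 4.

For problem (2) we use the same $A$ and $b$. Let $x$ be a local minimizer. By strict concavity, the columns in its support are independent. The support is therefore a forest, and $|x_e|\le\theta\bar X$.

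Suppose that $x$ has a negative entry, and let $x^*\ge0$ be feasible. Decompose $x^*-x$ into alternating cycles that agree with it in sign. One of them, $d\in\{0,\pm1\}^n$, has $d_e=1$ at that entry. It also satisfies $\sum_ed_e=0$, and $d_e\ge0$ wherever $x_e\le0$. The derivative of the objective along $d$ is
$$\sum_{x_e\ge0}\phi'(x_e)d_e-\sum_{x_e<0}\phi'(|x_e|)d_e\le-2\phi'(0)+O(n\theta\bar X).$$
This is negative for small $\theta$, a contradiction. So $x\ge0$, and $x$ is a local minimizer of (1).

Membership in PLS is proved in Section 4. ∎

The hardness proof for (1) uses only that $\phi$ is $C^3$ near zero with $\phi''(0)<0$. It therefore applies also to $\log(t+\epsilon)$ and to $-t^2$.

**Corollary 1** *For fixed rational $p$, computing a local minimizer of (1) or (2) is PLS-complete in each of the following cases:*

*(a) $\epsilon>0$ is any fixed rational, and $A$ and $b$ have entries in $\{0,\pm1\}$;*

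*(b) $A$ is totally unimodular, $b$ is integral, and $\epsilon$ is an integer given in binary.*

*Proof* Choose $\theta$ above so that $\|b\|_\infty<1$ and $2^Lb$ is integral, with $L$ polynomially bounded.

For (a), add variables with the equations $t_0=1$, $t_i=t_i'$ and $t_i+t_i'=t_{i-1}$ for $1\le i\le L$. These force $t_i=2^{-i}$. Write each $b_v$ as a sum of distinct $t_i$ and move it to the left side.

For (b), start with $\epsilon=1$ and multiply $b$ and $\epsilon$ by $2^L$. This only rescales the variables and the objective. ∎

## 3 The Easiness

After smoothing, a basic feasible solution can fail to be a local minimizer even in the smallest transportation problem.

*Example 1* Take $p=1/2$ and $\epsilon=1$, with supplies $(9,1)$ and demands $(9,1)$. The two vertices are
$$\begin{pmatrix}8&1\\1&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}9&0\\0&1\end{pmatrix}.$$
The derivative of $P_\epsilon$ from the first toward the second is $\frac12\big(1+\frac13-\sqrt2\big)<0$.

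When no edge is missing, however, a suitable vertex is easy to find. The *greedy rule* repeatedly selects a largest remaining supply and a largest remaining demand, and ships the smaller amount between them. Kocaoglu et al. [15] showed that this rule gives a local minimizer of the entropy, whose slope at zero is infinite. The infinite slope is not needed.

**Theorem 3** *For a transportation instance with $b>0$ on a complete bipartite graph, the greedy solution is a strict local minimizer of (1) for all $0<p<1$ and $\epsilon>0$.*

*Proof* The shipments are nonincreasing in size, and each has an endpoint that occurs in no later shipment. So the support is a forest, and the solution $x$ is a vertex.

Let $\psi(t)=\phi'(0)-\phi'(t)$. This function is increasing, and positive for $t>0$. We assign numbers $\pi_v>0$ to the nodes so that $\pi_u+\pi_v=\psi(x_{uv})$ on the support, treating the shipments in reverse order. If neither endpoint has a number, give each $\psi(x_{uv})/2$. Otherwise exactly one endpoint, say $u$, has a number. Then $\pi_u<\psi(t)$ for a later shipment $t\le x_{uv}$, so $\pi_v=\psi(x_{uv})-\pi_u$ is positive.

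For $d\in\mathcal D(x)$, the equations $Ad=0$ give
$$\nabla P_\epsilon(x)^Td=\sum_{uv}\big(\pi_u+\pi_v-\psi(x_{uv})\big)d_{uv}=\sum_{uv\in Z}(\pi_u+\pi_v)d_{uv}>0 .$$
This is condition (3). ∎

## 4 Pivoting Algorithm

Let $A$ and $b$ be integral, let $A$ have full row rank, and let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$. Here $\epsilon$ is part of the input, and the feasible set may be unbounded. Compute bounds $\bar\Delta\ge\Delta$ and $\bar X\ge1$ of polynomial bit length, where $\bar X$ bounds the coordinates of all vertices. Choose a rational $\tau$ of polynomial bit length with
$$0<\tau\le\min\Big\{\frac{\phi'(0)}2,\ \frac{|\phi''(\bar X)|}{4n\bar X\bar\Delta^4}\Big\}.$$

At a vertex $x$, the algorithm computes a rational vector $w$ such that $|w^Td-\nabla P_\epsilon(x)^Td|\le\tau/3$ on $\mathcal D(x)$. It then minimizes $w^Td$ over $\mathcal D(x)$.

If $\mathcal D(x)$ is empty or the minimum exceeds $\tau/2$, then (3) holds and the algorithm stops. Otherwise it obtains a vertex $d$ of $\mathcal D(x)$ with $\nabla P_\epsilon(x)^Td\le\tau$, and it *pivots* along $d$ to the adjacent vertex. Each iteration takes polynomial time, and no sums of radicals have to be compared exactly.

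**Theorem 4** *Let $A$ and $b$ be integral as above, and put $T=\epsilon(2n\Delta)^{1/(1-p)}$. From any vertex, the algorithm reaches a strict local minimizer of (1) after at most*
$$\left(\frac{4n\Delta^5T^2}{p(1-p)}\right)^{1/(1-p)}$$
*pivots, whatever the size of $b$. If $T\le1/\Delta$, then every basic feasible solution is a local minimizer.*

*Proof* Consider a pivot direction $d$. It spans an extreme ray of the cone $\{d:Ad=0,\ d_Z\ge0\}$, so it has minimal support in the kernel of $A$. By Cramer's rule, the ratio of any two of its nonzero entries is at most $\Delta$ in absolute value. In particular, $\|d\|_\infty\le\Delta$.

The coordinates in $Z$ contribute $\phi'(0)$ to $\nabla P_\epsilon(x)^Td$, while the total is at most $\phi'(0)/2$. So some $j$ with $d_j<0$ satisfies $\phi'(x_j)\ge\phi'(0)/(2n\Delta)$. Equivalently,
$$x_j+\epsilon\le T.\tag{14}$$
A positive coordinate of a vertex is at least $1/\Delta$. If $T\le1/\Delta$, no pivot can therefore occur, which proves the last claim.

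Since $d_j<0$, the edge ends at a vertex $x'=x+td$, and $t=\sum_{i\in Z}x_i'\le n\bar X$. Coordinates of vertices have denominators at most $\Delta$, so $x_j-x_j'\ge\Delta^{-2}$. Apply concavity in every coordinate and Taylor's formula in coordinate $j$. Since $|\phi''|$ is decreasing, the choice of $\tau$ and (14) give
$$P_\epsilon(x)-P_\epsilon(x')\ge\frac{|\phi''(x_j)|}{2\Delta^4}-t\tau\ge\frac{|\phi''(x_j)|}{4\Delta^4}\ge\frac{p(1-p)T^{p-2}}{4\Delta^4}.\tag{15}$$

Inequality (14) also gives $x_j-x_j'\le T$, and hence $\|x'-x\|_\infty\le\Delta T$. After $k$ pivots, each coordinate has moved by at most $k\Delta T$. Since $|\phi(a)-\phi(a')|\le|a-a'|^p$, the objective has decreased by at most $n(k\Delta T)^p$. Therefore
$$k\,\frac{p(1-p)T^{p-2}}{4\Delta^4}\le n(k\Delta T)^p,$$
which gives the bound on $k$. ∎

The algorithm also solves (2), through problem (1) for the matrix $[A,-A]$, which has the same $\Delta$. A vertex of that problem has the form $(x_+,(-x)_+)$. The map $x\mapsto(x_+,(-x)_+)$ is continuous and changes the objective by the constant $n\epsilon^p$. So the resulting $x$ is a local minimizer of (2).

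For arbitrary rational data, clear denominators and delete redundant rows. By (15), every pivot decreases $P_\epsilon$ by at least $2^{-\mathrm{poly}}$. Take the vertices as solutions, the pivot as the neighbor, and a sufficiently accurate rounding of $P_\epsilon$ as the cost. This defines a problem in PLS whose local optima are local minimizers. The proofs of Theorem 1 and Corollary 1 are now complete.

**Corollary 2** *For fixed rational $p$ and integral $A$ and $b$, a local minimizer of (1) or (2) can be computed in time polynomial in the input size, $\Delta$ and $\epsilon$. Unless PLS = FP, no algorithm achieves this with $\log\Delta$ in place of $\Delta$, or with $\log(1+\epsilon)$ in place of $\epsilon$.*

*Proof* Combine Theorem 4 with the two cases of Corollary 1. ∎

The supplies in the instances of Theorem 1 are exponentially small compared with $\epsilon$. By Theorem 4 and scaling, hard transportation instances cannot have supplies on a grid of mesh $\epsilon/\mathrm{poly}(n)$. We have not determined the least width at which the problem becomes hard. Series-parallel graphs are a natural next case, since they exclude the bridge used in Lemma 3.
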